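\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Cad}{C_{\mathrm{ad}}^{\binom{N}{K}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Adaptive K-out-of-N Oblivious Transfer of Long Files: Linear Cost and Large-Database Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$-out-of-$N$ oblivious transfer (OT) over a discrete memoryless channel with adaptive requests: the client receives each file before it names the next one. The parties are honest-but-curious, and the file length tends to infinity before any other parameter. Repeating $1$-out-of-$N$ OT costs order $NK$ channel uses per file bit. We show that order $N+K$ suffices on every channel with positive OT capacity. Over a $q$-ary erasure channel with parameter $\epsilon$, a setup of $N/(\epsilon\log q)$ uses per file bit allows every request to be answered at the Shannon capacity, and the total cost is within a factor $2+\frac1{N-1}$ of the optimum. When $N\to\infty$ and $K/N\to1$, the adaptive capacity is $\epsilon(1-\epsilon)\log q$ to within one bit, compared with $(1-\epsilon)\log q$ for nonadaptive requests. This value is exact, for every $q$, among protocols whose client messages depend only on the requests, local randomness, and erasure pattern. When $K=o(N)$, we obtain a single-letter answer for every channel with distinct rows: the adaptive and nonadaptive capacities are both $\frac KN\big(\max_{P_X}H(X|Y)+o(1)\big)$.
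\end{abstract}

\section{Introduction}
Secure two-party computation can be built from oblivious transfer (OT)~\cite{rabin,egl,kilian}. In its $K$-out-of-$N$ form, a client obtains $K$ of the $N$ files held by a server, the server stays ignorant of the selection, and the client stays ignorant of the other files. Naor and Pinkas~\cite{np} introduced the \emph{adaptive} version, where each request may depend on the files already received. This is the version needed to search a private database, e.g., by binary search or by following references between records.

Under computational assumptions, adaptive OT admits protocols with one setup that is linear in $N$, followed by inexpensive transfers~\cite{np,cns,gh}. Unconditional security can instead be obtained from a noisy channel~\cite{ck}, and efficiency is then measured by the OT capacity~\cite{nw,ac}. For $1$-out-of-$2$ OT, bounds on this capacity appear in~\cite{ac,rp,sw,kw}. Shekofteh and Chou~\cite{sc} recently found the $K$-out-of-$N$ capacity of the binary erasure channel (BEC), and showed that serving $K$ requests jointly can be much cheaper than serving them separately. Their client, however, must know all its requests when it assigns the non-erased positions to files.

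We know of two earlier ways to serve adaptive requests with unconditional security. The first repeats $1$-out-of-$N$ OT and takes order $NK$ channel uses per file bit. The second secret-shares a randomly permuted copy of the database with an oblivious switching network~\cite{ms} and opens one position per request, which takes order $N\log N$ channel uses per file bit.

In this paper, we study the capacity of adaptive OT for honest-but-curious parties. As in~\cite{sc}, the capacity is defined for fixed $(N,K)$ and files of growing length. Our contributions are as follows. $(i)$~We reduce adaptive $K$-out-of-$N$ OT to nonadaptive OT on a database of constant size, at a cost of order $N+K$. Over an erasure channel, each transfer then runs at the Shannon capacity. $(ii)$~For the $q$-ary erasure channel and $K/N\to1$, we prove a converse that matches this scheme to within one bit per channel use. It matches exactly for protocols whose client messages depend only on the requests, local randomness, and erasure pattern. $(iii)$~For every discrete memoryless channel (DMC) and $K=o(N)$, we determine the adaptive and nonadaptive capacities to first order.

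Each of these results has to overcome a difficulty that does not arise in~\cite{sc}.
\begin{itemize}
\item Reduction: The first request may be for any file, so every file must already be protected by channel noise when that request is served. To avoid paying for this protection again, we give the client a secret cache that holds a fixed fraction of the shares of every file. The server answers a request with a sum of $N$ terms. The cache cancels $N-1$ of them, and the server cannot tell which term survives.
\item Achievability bounds: A general DMC has no erased positions that could hide the unrequested files. We let the client convey its channel output to the server among decoys, which are distributed as further outputs of the channel and which the client itself does not know.
\item Converse bounds: For $K/N\to1$, the mutual information and conditional entropy bounds give only $\min(\epsilon,1-\epsilon)\log q$. We compare many virtual clients that share one transcript and read the database in the same order with different delays. Their erasure patterns must be pairwise far apart, and a Plotkin-type argument~\cite{plotkin} yields the product $\epsilon(1-\epsilon)$.
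\end{itemize}

We now describe how our methods relate to earlier work. Cancelling interference with cached data is the principle of coded caching~\cite{man}. In that literature, caching secret shares in place of file segments is due to~\cite{rpkp}, and demands are hidden with virtual users in~\cite{wc} and with random masks in~\cite{yt}. Private information retrieval with a cache unknown to the servers is studied in~\cite{wbu}. Our scheme draws on all these ideas. It uses OT to hide the cache from the server and to restrict the part of each answer that the client sees, and it keeps the cache secret through $K$ requests. For general channels, having the server decode two candidate outputs is the idea of Koyama and Watanabe~\cite{kw}, who treat $1$-out-of-$2$ OT under a symmetry condition. We need many candidates and no symmetry, and we generate them by a different, interactive procedure.

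Section~\ref{sec:ps} defines the problem and Section~\ref{sec:mr} collects the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the reduction and the converse, and Section~\ref{sec:concl} lists what remains open. The result for general channels is proved in the Appendix.

\section{Problem Statement}\label{sec:ps}
Write $[a]\triangleq\{1,\dots,a\}$ and $F_{\mathcal I}\triangleq(F_i)_{i\in\mathcal I}$. Logarithms are in base two, $h$ is the binary entropy function, and $\mathbb V$ is the total variation distance. All alphabets are finite. The channel $\mathrm{EC}(q,\epsilon)$, with $q\ge2$ and $0<\epsilon<1$, erases its $q$-ary input with probability $\epsilon$ and otherwise delivers it unchanged.

\begin{definition}\label{def:protocol}
Let $1\le K<N$. An adaptive $K$-out-of-$N$ OT protocol with file length $k$ over a DMC $W$ consists of
\begin{itemize}
\item independent files $F_1,\dots,F_N$, uniform over $\{0,1\}^k$ and held by the server;
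\item local randomness $R_0$ at the client and $R_1$ at the server, independent of each other and of the files;
\item a setup phase $t=0$ and transfer phases $t=1,\dots,K$;
\item integers $n_0\le\dots\le n_K$, where $n_t$ counts the channel uses up to the end of phase $t$.
\end{itemize}
In each phase, channel uses from the server to the client are interleaved with finitely many rounds of noiseless public discussion. Let $U_t$ denote all the discussion up to the end of phase $t$. The server's channel inputs $X_s$ and messages are functions of $(F_{[N]},R_1)$ and the earlier discussion.

The requests form a sequence $z=(z_1,\dots,z_K)$ of distinct elements of $[N]$, and the client is given $z_t$ only at the start of phase $t$. Its messages are functions of $R_0$ and of the requests, channel outputs $Y_s$, and discussion seen so far. At the end of phase $t\ge1$, it forms an estimate $\widehat F_t$ from the same data.
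\end{definition}

Let $A\triangleq(F_{[N]},R_1,X^{n_K},U_K)$ be the server's view, let $B_t\triangleq(R_0,Y^{n_t},U_t)$ be the client's view after phase $t$, and let $\mathcal Z_t\triangleq\{z_1,\dots,z_t\}$. A superscript $z$ indicates a distribution under the request sequence $z$.

\begin{definition}\label{def:ach}
A cost profile $(\nu_0,\dots,\nu_K)$ is achievable if there are protocols, indexed by $k$, such that $n_t/k\to\nu_t$ and, for all request sequences $z,z'$ and all $t\in[K]$,
\begin{align}
\lim_{k\to\infty}\mathbb P^z\big[\widehat F_t\ne F_{z_t}\big]&=0,\label{eq:rel}\\
\lim_{k\to\infty}\mathbb V\big(P^z_A,P^{z'}_A\big)&=0,\label{eq:cp}\\
\lim_{k\to\infty}\mathbb V\big(P^z_{F_{[N]\setminus\mathcal Z_t}F_{\mathcal Z_t}B_t},\,P_{F_{[N]\setminus\mathcal Z_t}}P^z_{F_{\mathcal Z_t}B_t}\big)&=0.\label{eq:sp}
\end{align}
The adaptive OT capacity $\Cad$ is the supremum of $K/\nu_K$ over achievable profiles.
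\end{definition}
Conditions~\eqref{eq:rel}, \eqref{eq:cp}, and~\eqref{eq:sp} express reliability, client privacy, and server privacy. The last one is imposed after every transfer, so a file stays hidden until it is requested.

\begin{remark}
Definition~\ref{def:ach} also covers a client that computes $z_t$ from its earlier estimates. The law of such an execution is the sum over $z$ of $\mathbb P^z$ restricted to the event that the client's rule produces $z$. There are at most $N^K$ terms, and $N^K$ does not depend on $k$, so the errors still vanish.
\end{remark}

\begin{definition}
A protocol over $\mathrm{EC}(q,\epsilon)$ is an \emph{index-set protocol} if each client message is a function only of $R_0$, the requests so far, and the locations of the erasures so far. The server is not restricted.
\end{definition}
The schemes of~\cite{sc} are index-set protocols, and so is our scheme for erasure channels.

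The nonadaptive capacity $C^{\binom NK}$ is defined in the same way, with a single phase in which all $K$ requests are known. We use two results of~\cite{sc}. First, over $\mathrm{EC}(q,\epsilon)$, index-set protocols achieve~\cite[Theorems~1 and~3]{sc}
\begin{align}
C^{\binom NK}\ge\min\Big(\frac{K\epsilon}{N-K},1-\epsilon\Big)\log q.\label{eq:scach}
\end{align}
Second, with $H^\star\triangleq\max_{P_X}H(X|Y)$, the converse of~\cite[Section~V]{sc}, whose proof applies to any DMC, gives
\begin{align}
C^{\binom NK}\le\min\Big(\max_{P_X}I(X;Y),\frac{K}{N-K}H^\star\Big).\label{eq:scconv}
\end{align}
Privacy is measured by mutual information in~\cite{sc}. Both results hold for our criteria, \eqref{eq:scach} by Pinsker's inequality and \eqref{eq:scconv} by continuity of entropy, since its proof tolerates a leakage of $o(k)$ bits about the files.

\section{Main Results}\label{sec:mr}
Section~\ref{sub:ec} treats erasure channels, Section~\ref{sub:red} states the underlying reduction, and Section~\ref{sub:dmc} treats general DMCs.

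\subsection{Capacity results for erasure channels}\label{sub:ec}
Theorem~\ref{th:ec} shows that one setup suffices for all requests. After it, a private transfer takes no more channel uses than sending the file over the channel without privacy.

\begin{theorem}\label{th:ec}
Let $1\le K<N$. Over $\mathrm{EC}(q,\epsilon)$, index-set protocols achieve the profile
\begin{align}
\nu_t=\frac1{\log q}\Big(\frac N\epsilon+\frac t{1-\epsilon}\Big),\qquad 0\le t\le K.\label{eq:profile}
\end{align}
Moreover,
\begin{align}
\Big(\frac1{1-\epsilon}+\frac N{K\epsilon}\Big)^{-1}\le\frac{\Cad}{\log q}\le\min\Big(1-\epsilon,\frac{K\epsilon}{N-1}\Big),\label{eq:sandwich}
\end{align}
and the ratio of the two bounds is at most $2+\frac1{N-1}$.
\end{theorem}
\begin{proof}See Section~\ref{sub:rate}.\end{proof}

\begin{example}
Consider a BEC with $\epsilon=1/2$, and let $(N,K)=(1000,100)$. Nonadaptive OT needs $1800$ channel uses per file bit~\cite{sc}. For adaptive requests, repeating an optimal $1$-out-of-$N$ protocol takes $199{,}800$ uses. The scheme of Theorem~\ref{th:ec} takes $2200$, and no protocol can take fewer than $1998$.
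\end{example}

Theorem~\ref{th:conv} concerns a client that may go on until it has read almost the whole database.

\begin{theorem}\label{th:conv}
Consider $\mathrm{EC}(q,\epsilon)$ with $\epsilon$ fixed, and let $N\to\infty$ with $K/N\to1$.
\begin{enumerate}
\item For every fixed $q$,
\begin{align*}
\epsilon(1-\epsilon)\log q\le\liminf_{N\to\infty}\Cad\le\limsup_{N\to\infty}\Cad\le\epsilon(1-\epsilon)\log q+h(\epsilon).
\end{align*}
If only index-set protocols are allowed, the limit exists and equals $\epsilon(1-\epsilon)\log q$.
\item Take an achievable profile for each $N$. Suppose that $q\to\infty$ with $N$, or that the profiles are achieved by index-set protocols. If the total cost is asymptotically optimal, i.e., $\frac{\nu_K\log q}N\to\frac1{\epsilon(1-\epsilon)}$, then
\begin{align*}
\nu_t\log q\ge\frac N\epsilon+\frac t{1-\epsilon}-o(N)\qquad\text{uniformly in }t\in[K].
\end{align*}
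\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:conv}.\end{proof}

In this regime the nonadaptive capacity is $(1-\epsilon)\log q$. For large alphabets, or for index-set protocols, adaptivity therefore multiplies the capacity by $\epsilon$. The second part says that, among such protocols with optimal total cost, the profile~\eqref{eq:profile} is optimal wherever the client stops. For unrestricted protocols over the BEC, the term $h(\epsilon)$ is too large for Theorem~\ref{th:conv} to improve on~\eqref{eq:sandwich}.

\subsection{Reduction to nonadaptive OT}\label{sub:red}
The next theorem uses $J$-out-of-$M$ OT as a black box. The pair $(J,M)$ is unrelated to $(K,N)$.

\begin{theorem}\label{th:red}
Consider a DMC and integers $1\le J<M$ with $C^{\binom MJ}>0$. For all $1\le K<N$, the profile
\begin{align*}
\nu_t=\frac1{C^{\binom MJ}}\Big(\frac{J}{M-J}N+t\Big),\qquad0\le t\le K,
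\end{align*}
is achievable.
\end{theorem}
\begin{proof}See Section~\ref{sec:ach}.\end{proof}

The choices $(J,M)=(1,2)$ and $(J,M)=(K,N)$ give the following corollary.
\begin{corollary}
For every DMC and all $1\le K<N$,
\begin{align*}
\max\Big(\frac K{N+K}\,C^{\binom21},\ \frac{N-K}{2N-K}\,C^{\binom NK}\Big)\le\Cad\le C^{\binom NK}.
\end{align*}
In particular, if $K\le N/2$, adaptivity reduces the capacity by a factor of at most three.
\end{corollary}

\subsection{Capacity result for general channels}\label{sub:dmc}
Input letters with the same output distribution can be merged without changing either capacity. The assumption in the next theorem is therefore only a normalization.

\begin{theorem}\label{th:dmc}
Consider a DMC whose rows $W(\cdot|x)$ are distinct. If $N\to\infty$ and $K/N\to0$, then
\begin{align*}
\lim_{N\to\infty}\frac NK\,\Cad=\lim_{N\to\infty}\frac NK\,C^{\binom NK}=\max_{P_X}H(X|Y).
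\end{align*}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Thus, when a vanishing fraction of the files is requested, each channel use supports $H^\star$ bits of database, whether or not the requests are adaptive. For non-redundant channels, $H^\star$ is also the commitment capacity~\cite{wni}.

\begin{example}
Let the channel erase a bit with probability $\epsilon$ and flip a non-erased bit with probability $p<1/2$. For $K=o(N)$, the rate of~\cite[Theorem~3]{sc} is asymptotic to $\frac KN\epsilon(1-h(p))$. By Theorem~\ref{th:dmc}, the capacity is asymptotic to $\frac KN\big(\epsilon+(1-\epsilon)h(p)\big)$. For $\epsilon=0.1$ and $p=0.11$, the two coefficients are about $0.05$ and $0.55$.
\end{example}

\section{Achievability of Theorems~\ref{th:ec} and~\ref{th:red}}\label{sec:ach}
We describe the scheme in Section~\ref{sub:scheme}, verify~\eqref{eq:rel}--\eqref{eq:sp} in Sections~\ref{sub:rel}--\ref{sub:sp}, and count channel uses in Section~\ref{sub:rate}.

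\subsection{Coding scheme}\label{sub:scheme}
Let $m\triangleq M^{NK}$ and let $\mathbb F$ be the field with $2^w$ elements, where $w\to\infty$. A file consists of $J(M-J)m$ field elements, so that $k=J(M-J)mw$. Other file lengths are handled by padding with random bits.

\emph{Cache positions.} Let $\mathcal V\triangleq\mathbb Z_M^{1+NK}$, with unit vectors $e_0$ and $e_{i,t}$, $i\in[N]$, $t\in[K]$. A \emph{table} is a function on $\mathcal V$. The client holds a secret vector $a\in\mathcal V$ with $a_0=1$, which defines
\begin{align*}
\mathcal K_a\triangleq\big\{v\in\mathcal V:\langle a,v\rangle\in\{0,\dots,J-1\}\big\},
\end{align*}
where the inner product is taken modulo $M$. If $u\in\mathcal V$ has a coordinate equal to $1$, the sets $v+\mathbb Z_Mu$ partition $\mathcal V$ into $m$ \emph{lines of direction $u$}, each with $M$ points. If $\langle a,u\rangle=0$, each such line lies inside $\mathcal K_a$ or is disjoint from it. If $\langle a,u\rangle=1$, each has exactly $J$ points in $\mathcal K_a$. The second case includes $u=e_0$, so $|\mathcal K_a|=Jm$.

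\emph{Shares.} For each $i$, the server forms a polynomial of degree less than $JMm$. Its $J^2m$ lowest coefficients are fresh uniform elements of $\mathbb F$, and its other coefficients are the symbols of $F_i$. The evaluations at $JMm$ fixed distinct points are arranged in a table $S_i:\mathcal V\to\mathbb F^J$. The whole table determines $F_i$. Since Vandermonde matrices are invertible, any $J^2m$ evaluations are uniform and independent of $F_i$. This applies to the restriction $S_i|_{\mathcal K_a}$, for every $a$.

\emph{Mixing along lines.} Fix an $M(M-J)\times MJ$ Cauchy matrix over $\mathbb F$. It exists for large $w$, and all its square submatrices are invertible. For a table $S:\mathcal V\to\mathbb F^J$ and a direction $u$, define $\Gamma_uS:\mathcal V\to\mathbb F^{M-J}$ line by line. List the points of a line of direction $u$ in a fixed public order, multiply the $MJ$ symbols of $S$ on it by the matrix, and assign $M-J$ consecutive output symbols to each point.

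\emph{Fetching a table.} The procedure $\textsc{Fetch}(S)$ gives $S|_{\mathcal K_a}$ to the client. The server draws an independent uniform key for each point of $\mathcal V$, of the same length as a table entry. For each line of direction $e_0$, the parties run a nonadaptive $J$-out-of-$M$ OT protocol, with fresh randomness, on the $M$ keys of the line. The client selects the $J$ points in $\mathcal K_a$. The server then publishes every entry $S(v)$ added to its key.

The protocol is given in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Adaptive $K$-out-of-$N$ OT from $J$-out-of-$M$ OT}\label{alg}
\begin{algorithmic}[1]
\Statex \emph{Setup}
\State The client sets $a_0=1$ and draws $a_{i,t}$, $i\in[N]$, $t\in[K]$, independently and uniformly from $\mathbb Z_M$.
\State For each $i\in[N]$, the server computes $S_i$ and the parties run $\textsc{Fetch}(S_i)$.
\Statex \emph{Transfer $t\in[K]$}
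\State The client sends $b_{i,t}\triangleq\mathbf 1\{i=z_t\}-a_{i,t}\in\mathbb Z_M$ for all $i\in[N]$.
\State With $u_{i,t}\triangleq e_{i,t}+b_{i,t}e_0$, the server computes the table $Q_t\triangleq\sum_{i=1}^N\Gamma_{u_{i,t}}S_i$.
\State The parties run $\textsc{Fetch}(Q_t)$.
\State The client cancels the terms with $i\ne z_t$, solves for $S_{z_t}$, and outputs $F_{z_t}$.
\end{algorithmic}
\end{algorithm}

By construction,
\begin{align}
\langle a,u_{i,t}\rangle=a_{i,t}+b_{i,t}=\mathbf 1\{i=z_t\}.\label{eq:dir}
\end{align}

\begin{example}
Let $(J,M)=(1,2)$. Then $\mathcal K_a$ is a hyperplane, and the client caches half of the shares of each file. In this case the Cauchy matrix can be replaced by the swap of the two points of a line, which gives $Q_t(v)=\sum_iS_i(v+u_{i,t})$. Take $v\in\mathcal K_a$. By~\eqref{eq:dir}, the point $v+u_{i,t}$ lies in $\mathcal K_a$ exactly when $i\ne z_t$. Each fetched entry thus yields one missing share of the requested file and nothing else. The whole protocol uses $1$-out-of-$2$ OT on strings of total length $(N+K)k$.
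\end{example}

The protocol makes $(N+K)m$ OT calls, a number that does not depend on $k$. The selections in these calls depend only on $a$. Given $a$, the calls are therefore independent of each other and of $(F_{[N]},S_{[N]})$. Let $\delta_k\to0$ bound the three errors of every call, for every selection.

\subsection{Reliability}\label{sub:rel}
\begin{lemma}\label{lem:lines}
Fix $a$ and a direction $u$, and let $S:\mathcal V\to\mathbb F^J$. If $\langle a,u\rangle=0$, then $(\Gamma_uS)|_{\mathcal K_a}$ is a function of $S|_{\mathcal K_a}$. If $\langle a,u\rangle=1$, then $S$ is a function of $S|_{\mathcal K_a}$ and $(\Gamma_uS)|_{\mathcal K_a}$.
\end{lemma}
\begin{proof}
In the first case, $\mathcal K_a$ is a union of lines of direction $u$. In the second case, each line has $J$ points in $\mathcal K_a$, which carry $J(M-J)$ symbols of $\Gamma_uS$. Its other $M-J$ points carry $(M-J)J$ unknown symbols of $S$. After the known symbols of $S$ are subtracted, the unknown ones satisfy a linear system whose matrix is a square submatrix of the Cauchy matrix.
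\end{proof}
All calls succeed with probability at least $1-(N+K)m\delta_k$. On this event, by~\eqref{eq:dir} and Lemma~\ref{lem:lines}, the client can compute $(\Gamma_{u_{i,t}}S_i)|_{\mathcal K_a}$ for every $i\ne z_t$ from its cache. Subtracting these terms from $Q_t|_{\mathcal K_a}$ leaves the term $i=z_t$, which determines $S_{z_t}$ together with the cache. This proves~\eqref{eq:rel}.

\subsection{Client privacy}\label{sub:cp}
The server's view is a function of $(F_{[N]},S_{[N]})$, the array $b=(b_{i,t})$, and its views in the OT calls, which include the keys. Replace its view in each call by an independent sample of that view under one fixed selection. For every $a$, this changes the joint law by at most $(N+K)m\delta_k$. After the replacement the three components are independent, and only $b$ involves $z$. Since $b$ is uniform for every $z$, \eqref{eq:cp} follows.

\subsection{Server privacy}\label{sub:sp}
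Fix $z$, $t$, and $a$. In each call, the unselected keys are within $\delta_k$ of being uniform and independent of the selected keys and the client's view of the call. Up to a total variation of $(N+K)m\delta_k$, the published entries outside $\mathcal K_a$ are therefore uniform and independent of the files and of everything else the client sees. In that case $B_t$ can be generated, with randomness independent of the files, from
\begin{align*}
(S_i|_{\mathcal K_a})_{i\in[N]}\quad\text{and}\quad(Q_j|_{\mathcal K_a})_{j\in[t]}.
\end{align*}
By~\eqref{eq:dir} and Lemma~\ref{lem:lines}, these variables are functions of $(S_i)_{i\in\mathcal Z_t}$ and $(S_i|_{\mathcal K_a})_{i\notin\mathcal Z_t}$, and so is $F_{\mathcal Z_t}$. The files are shared independently, so this last collection is independent of $F_{[N]\setminus\mathcal Z_t}$. This proves~\eqref{eq:sp}.

\subsection{Achievable rate}\label{sub:rate}
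Use $J$-out-of-$M$ protocols of rate $R<C^{\binom MJ}$. Fetching a table with $r$ field elements per entry takes $(1+o(1))Jmrw/R$ channel uses. The setup fetches $N$ tables with $r=J$, and each transfer fetches one table with $r=M-J$. Since $k=J(M-J)mw$,
\begin{align*}
\lim_{k\to\infty}\frac{n_t}k=\frac1R\Big(\frac J{M-J}N+t\Big).
\end{align*}
A limit of achievable profiles is achievable by a diagonal argument. Letting $R\to C^{\binom MJ}$ proves Theorem~\ref{th:red}.

Over $\mathrm{EC}(q,\epsilon)$, use the protocols of~\eqref{eq:scach}, which make Algorithm~\ref{alg} an index-set protocol. As $J/M\to1-\epsilon$, their rate tends to $(1-\epsilon)\log q$ and $\frac J{M-J}\to\frac{1-\epsilon}\epsilon$. This gives~\eqref{eq:profile} and the lower bound in~\eqref{eq:sandwich}.

For the upper bound, note that phases $0,\dots,t$ of any adaptive protocol form a nonadaptive $t$-out-of-$N$ protocol. Applying~\eqref{eq:scconv} with $t=1$ and with $t=K$ gives
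\begin{align*}
\nu_K\log q\ge\max\Big(\frac{N-1}\epsilon,\frac K{1-\epsilon}\Big).
\end{align*}
Finally, $\frac N\epsilon+\frac K{1-\epsilon}$ is at most $\frac N{N-1}+1$ times this maximum. This proves Theorem~\ref{th:ec}.

\section{Converse of Theorem~\ref{th:conv}}\label{sec:conv}
Write $\theta\triangleq1-\epsilon$ and $c_t\triangleq\nu_t\log q$. We prove the following bounds for finite $N$ in Sections~\ref{sub:prelim}--\ref{sub:inter}, and deduce Theorem~\ref{th:conv} in Section~\ref{sub:limit}.

\begin{proposition}\label{prop:conv}
Consider an achievable profile over $\mathrm{EC}(q,\epsilon)$. Let $\eta\triangleq0$ if it is achieved by index-set protocols, and $\eta\triangleq h(\epsilon)/\log q$ otherwise. For any integer $2\le L<N$ and $T\triangleq\min(K,N-L)$,
\begin{align}
\Delta\triangleq(\theta\epsilon+\eta)c_T-\Big(1-\frac1L\Big)T\ge0,\label{eq:total}
\end{align}
and, for all $t\in[T]$,
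\begin{align}
\theta\epsilon\,c_t\ge\epsilon t+\theta(N-L)-2(L+1)\eta\,c_T-\sqrt{c_T\Delta}.\label{eq:inter}
\end{align}
\end{proposition}

\subsection{Preliminary entropy bounds}\label{sub:prelim}
All $o(k)$ terms refer to $k\to\infty$ with $N,K,L,q$ fixed. If two laws of a pair $(V,V')$ are within $\delta$ in total variation and $V$ takes at most $2^\ell$ values, a maximal coupling shows that the two values of $H(V|V')$ differ by at most $\delta\ell+1$. We refer to this fact as continuity.

\begin{lemma}\label{lem:basic}
For every request sequence, every $t\in[K]$, and all disjoint $\mathcal I,\mathcal I'\subseteq[N]$ with $\mathcal Z_t\subseteq\mathcal I$,
\begin{align}
H(F_{z_t}|Y^{n_t},U_t)&=o(k),\label{eq:b1}\\
H(F_{[N]}|X^{n_t},U_t)&=o(k),\label{eq:b2}\\
H(F_{\mathcal I'}|B_t,F_{\mathcal I})&=|\mathcal I'|k-o(k).\label{eq:b3}
\end{align}
\end{lemma}
\begin{proof}
By Definition~\ref{def:protocol}, the joint law of $(F_{[N]},R_1,X^{n_t},Y^{n_t},R_0,U_t)$ has the form
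\begin{align*}
\alpha(f,r_1,x,u)\,\beta(r_0,y,u)\prod_{s}W(y_s|x_s).
\end{align*}
Hence $F_{[N]}-(Y^{n_t},U_t)-R_0$ and $F_{[N]}-(X^{n_t},U_t)-B_t$ are Markov chains. Fano's inequality and~\eqref{eq:rel} give $H(F_{z_t}|B_t)=o(k)$, so the first chain yields~\eqref{eq:b1}. The second yields $H(F_i|X^{n_1},U_1)=o(k)$ under any sequence with $z_1=i$. This entropy depends only on the law of $A$, so by~\eqref{eq:cp} and continuity it is $o(k)$ under every sequence. Summing over $i$ gives~\eqref{eq:b2}. Finally, \eqref{eq:b3} follows from~\eqref{eq:sp} and continuity.
\end{proof}

\subsection{Virtual clients}
For $d=0,\dots,L$, let $z^{(d)}$ be a request sequence that begins with $(d+1,\dots,d+T)$. Draw the server's view $A$ from its law under $z^{(0)}$. Then, independently for each $d$, draw a client view $B^{(d)}_K$ from its conditional law given $A$ under $z^{(d)}$. If the value of $A$ is impossible under $z^{(d)}$, let $B^{(d)}_K$ consist of a fixed value of $R_0$, an all-erased output, and the discussion contained in $A$.

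By~\eqref{eq:cp}, the law of $(A,B^{(d)}_K)$ is within $o(1)$ of that of a real execution under $z^{(d)}$. By continuity, Lemma~\ref{lem:basic} holds for each of these virtual clients. They share the same files, channel inputs, and discussion. Let $\mathcal G_d\subseteq[n_T]$ be the set of non-erased positions of client $d$, and let $\mathbf G\triangleq(\mathcal G_0,\dots,\mathcal G_L)$. Then
\begin{align}
\mathbb P[s\in\mathcal G_d]=\theta+o(1)\ \text{ uniformly in }s,\qquad H(\mathcal G_d)\le n_Th(\epsilon)+o(k).\label{eq:marg}
\end{align}

If $d<d'$, client $d'$ obtains each of its files while that file is still hidden from client $d$. The next lemma shows that these advantages add up, although client $d$ catches up a few transfers later.

\begin{lemma}\label{lem:key}
Let $0\le d<d'\le L$ and $t\in[T]$. Let $\mathcal S\triangleq(\mathcal G_{d'}\setminus\mathcal G_d)\cap[n_t]$, let $D$ be the string of inputs $X_s$, $s\in\mathcal S$, in increasing order of $s$, and let $C\triangleq(B^{(d)}_t,F_{[t+L]})$. Let $O$ be either $\mathcal G_{d'}$ or $\mathbf G$. Put $\lambda\triangleq0$ for index-set protocols and $\lambda\triangleq H(O)$ otherwise. Then
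\begin{align}
\E|\mathcal S|\log q&\ge tk+H(D|O,C)-\lambda-o(k),\label{eq:k1}\\
H(X^{n_t}|O,C)&\ge(N-t-L)k-\lambda-o(k).\label{eq:k2}
\end{align}
\end{lemma}
\begin{proof}
Define $C_j\triangleq(B_j^{(d)},F_{[j+d'-1]})$ for $j\in[t]$, and $C_{t+1}\triangleq C$. The pair $(C_j,F_{j+d'})$ is a function of $C_{j+1}$. By phase $j$, client $d$ has requested only files with index at most $j+d\le j+d'-1$. Hence, by~\eqref{eq:b3},
\begin{align}
H(F_{j+d'}|C_j)=k-o(k).\label{eq:hid}
\end{align}
The triple $(O,D,C_j)$ determines the first $n_j$ channel outputs of client $d'$. Indeed, $O$ locates its non-erased positions, $B_j^{(d)}$ supplies the values at those that lie in $\mathcal G_d$, and a prefix of $D$ supplies the others. Since $C_j$ also contains $U_j$, \eqref{eq:b1} gives
\begin{align}
H(F_{j+d'}|O,D,C_j)=o(k).\label{eq:dec}
\end{align}
Describing the length of $D$ and then its symbols gives
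\begin{align}
H(D)\le\E|\mathcal S|\log q+o(k).\label{eq:len}
\end{align}
Moreover, by~\eqref{eq:b2} and~\eqref{eq:b3},
\begin{align}
H(X^{n_t}|C)\ge I(X^{n_t};F_{[N]\setminus[t+L]}|C)=(N-t-L)k-o(k).\label{eq:res}
\end{align}

For a general protocol, we have
\begin{align*}
H(O)+H(D)&\ge H(O,D|C_1)\\
&\stackrel{(a)}\ge\sum_{j=1}^tI(O,D;F_{j+d'}|C_j)+H(O,D|C)\\
&\stackrel{(b)}\ge tk+H(D|O,C)-o(k),
\end{align*}
where $(a)$ telescopes the inequalities $H(O,D|C_j,F_{j+d'})\ge H(O,D|C_{j+1})$, and $(b)$ uses~\eqref{eq:hid} and~\eqref{eq:dec}. With~\eqref{eq:len}, this proves~\eqref{eq:k1}. Inequality~\eqref{eq:k2} follows from~\eqref{eq:res}, since conditioning on $O$ lowers an entropy by at most $H(O)$.

For an index-set protocol, let $\Lambda$ be the list of all client messages. In a real execution, $\Lambda$, $R_0$, and the erasure pattern are jointly independent of $(F_{[N]},R_1)$, and $A$ is equivalent to $(F_{[N]},R_1,\Lambda)$. It follows that the collection $\Omega$, formed by $\Lambda$ and by the local randomness and erasure patterns of all virtual clients, is independent of $(F_{[N]},R_1)$. Let $\Omega_j$ consist of the local randomness of client $d$, its erasure pattern up to phase $j$, and the client messages up to phase $j$. This is a function of $\Omega$ and also of $B_j^{(d)}$. Given $\Omega_j$, the view $B_j^{(d)}$, the inputs $X^{n_j}$, and the files are all functions of $(F_{[N]},R_1)$. Hence
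\begin{align*}
I(\Omega;F_{[N]},X^{n_j}|B_j^{(d)},F_{\mathcal I})=0\qquad\text{for every }\mathcal I\subseteq[N].
\end{align*}
Therefore~\eqref{eq:hid} and~\eqref{eq:res} remain true with $O$ added to the conditioning. This proves~\eqref{eq:k2} with $\lambda=0$. The same telescoping gives
\begin{align*}
H(D)\ge\sum_{j=1}^tI(D;F_{j+d'}|O,C_j)+H(D|O,C)\ge tk+H(D|O,C)-o(k),
\end{align*}
which proves~\eqref{eq:k1} with $\lambda=0$.
\end{proof}

\subsection{Bound on the total cost}
Apply~\eqref{eq:k1} with $t=T$ and $O=\mathcal G_{d'}$. By~\eqref{eq:marg}, $\lambda\le\eta c_Tk+o(k)$, so
\begin{align}
\E|\mathcal G_{d'}\setminus\mathcal G_d|\log q\ge(T-\eta c_T)k-o(k).\label{eq:pair}
\end{align}
Since $\E|\mathcal G_d|=\E|\mathcal G_{d'}|+o(k)$, this bound holds for $d>d'$ as well. Let
\begin{align*}
\hat\theta_s\triangleq\frac1L\sum_{d=1}^L\mathbf 1\{s\in\mathcal G_d\}
\end{align*}
be the fraction of the clients $1,\dots,L$ that receive position $s$. Then
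\begin{align}
\log q\sum_{s=1}^{n_T}\E(\hat\theta_s-\theta)^2
&\stackrel{(a)}=\theta\epsilon\,c_Tk-\log q\sum_{s=1}^{n_T}\E\big[\hat\theta_s(1-\hat\theta_s)\big]+o(k)\nonumber\\
&=\theta\epsilon\,c_Tk-\frac{\log q}{L^2}\sum_{d,d'\in[L],\,d\ne d'}\E|\mathcal G_{d'}\setminus\mathcal G_d|+o(k)\nonumber\\
&\stackrel{(b)}\le\Delta k+o(k),\label{eq:var}
\end{align}
where $(a)$ holds by~\eqref{eq:marg} and $(b)$ by~\eqref{eq:pair}. The left-hand side is nonnegative, which proves~\eqref{eq:total}.

\subsection{Bound on the intermediate costs}\label{sub:inter}
When $\Delta$ is small, \eqref{eq:var} says that most positions reach about a fraction $\theta$ of the virtual clients. This includes the positions that protect the unread files, which we count by the chain-rule argument behind Shearer's lemma~\cite{shearer}.

Fix $t\in[T]$ and use Lemma~\ref{lem:key} with $d=0$ and $O=\mathbf G$, so that $\lambda\le(L+1)\eta c_Tk+o(k)$. The variable $C$ does not depend on $d'$. For $s\le n_t$, define
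\begin{align*}
\rho_s(g)\triangleq\frac{H(X_s|X^{s-1},C,\mathbf G=g)}{\log q},\qquad \omega_s\triangleq\mathbf 1\{s\notin\mathcal G_0\}-\rho_s(\mathbf G).
\end{align*}
Since $C$ contains the outputs of client $0$, we have $\rho_s(\mathbf G)=0$ for $s\in\mathcal G_0$, and thus $0\le\omega_s\le1$. The chain rule gives $H(D|\mathbf G,C)\ge\log q\,\E\sum_{s\in\mathcal S}\rho_s(\mathbf G)$. Substituting this in~\eqref{eq:k1} and averaging over $d'\in[L]$, we obtain
\begin{align}
\log q\sum_{s=1}^{n_t}\E[\hat\theta_s\omega_s]\ge tk-\lambda-o(k).\label{eq:low}
\end{align}
By the chain rule and~\eqref{eq:k2},
\begin{align}
\log q\sum_{s=1}^{n_t}\E[\omega_s]\le\epsilon c_tk-(N-t-L)k+\lambda+o(k).\label{eq:up}
\end{align}
By the Cauchy--Schwarz inequality and~\eqref{eq:var},
\begin{align}
\log q\sum_{s=1}^{n_t}\E|\hat\theta_s-\theta|\le k\sqrt{c_T\Delta}+o(k).\label{eq:cs}
\end{align}
Since $\hat\theta_s\omega_s\le\theta\omega_s+|\hat\theta_s-\theta|$, inequalities~\eqref{eq:low}--\eqref{eq:cs} give
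\begin{align*}
tk\le\theta\epsilon c_tk-\theta(N-t-L)k+2\lambda+k\sqrt{c_T\Delta}+o(k).
\end{align*}
Dividing by $k$ and letting $k\to\infty$ proves~\eqref{eq:inter}.

\subsection{Large-database limit}\label{sub:limit}
The lower bound in the first part of Theorem~\ref{th:conv} follows from Theorem~\ref{th:ec}. By~\eqref{eq:total} and $c_K\ge c_T$,
\begin{align*}
\frac K{\nu_K}\le\frac KT\cdot\frac L{L-1}\,(\theta\epsilon+\eta)\log q.
\end{align*}
For fixed $L$, we have $K/T\to1$ as $N\to\infty$. Letting $L\to\infty$ afterwards proves the first part.

For the second part, fix $L$. The assumptions give $\eta\to0$ and $c_T\le\frac N{\theta\epsilon}+o(N)$, and therefore $\Delta\le\frac NL+o(N)$. By~\eqref{eq:inter}, uniformly in $t\in[T]$,
\begin{align*}
c_t\ge\frac N\epsilon+\frac t\theta-\frac{N}{\sqrt{L}\,(\theta\epsilon)^{3/2}}-o(N).
\end{align*}
The same bound holds for $T<t\le K$, since $c_t\ge c_T$ and $K-T<L$. As $L$ is arbitrary, the second part follows.

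\section{Concluding Remarks}\label{sec:concl}
For honest-but-curious parties and long files, adaptive $K$-out-of-$N$ OT costs order $N+K$ channel uses per file bit on every channel with positive OT capacity. We determined its capacity to first order for every DMC when $K=o(N)$. For erasure channels with $K/N\to1$, we determined it to within one bit, and exactly for index-set protocols.

Several questions remain. We do not know whether the term $h(\epsilon)$ in Theorem~\ref{th:conv} can be removed, which would settle the limit for unrestricted protocols over the BEC. When $K/N$ tends to a constant in $(0,1)$ and the protocol need not continue past $K$ requests, the exact capacity is also open. Finally, Algorithm~\ref{alg} needs files whose length is exponential in $NK$, and we have not treated malicious parties.

\appendix[Proof of Theorem~\ref{th:dmc}]
We use two known facts about random binning. The first combines the leftover hash lemma and Slepian--Wolf coding in their one-shot forms; see, e.g.,~\cite[Chapters~6 and~7]{tw}.

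\begin{lemma}\label{lem:hash}
Let $g$ be a uniformly random function into $\{0,1\}^r$, independent of $(V,E)$. Let $\imath\triangleq-\log P_{V|E}(V|E)$ and $\gamma>0$. Then $g(V)$ is within $\mathbb P[\imath<r+\gamma]+2^{-\gamma/2}$ in total variation of being uniform and independent of $(E,g)$. Also, $V$ can be recovered from $(E,g,g(V))$ with error probability at most $\mathbb P[\imath>r-\gamma]+2^{-\gamma}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~1]{osrb}}]\label{lem:osrb}
Consider $n$ i.i.d.\ copies of $(V_1,\dots,V_p,E)$, and bin each $V_j^n$ at rate $r_j$ with an independent uniformly random function. Suppose that $\sum_{j\in\mathcal T}r_j<H(V_{\mathcal T}|E)$ for every nonempty $\mathcal T\subseteq[p]$. Then, in total variation as $n\to\infty$, the bin indices are jointly uniform and independent of $E^n$ and the functions.
\end{lemma}

The main step is the following lower bound. For $M=2$ and a binary symmetric channel with uniform input, it equals the rate of~\cite[Corollary~1]{kw}.

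\begin{proposition}\label{prop:decoy}
Let $X\sim P_X$, and let $Y_1,\dots,Y_M$ be conditionally independent outputs of $W$ given $X$. Then
\begin{align*}
C^{\binom M1}\ge\frac{I_M}{M-1},\qquad\text{where }I_M\triangleq I(X;Y_2,\dots,Y_M|Y_1).
\end{align*}
\end{proposition}

\subsection{Coding scheme}
Fix $R,\delta>0$ with $R+2\delta<I_M/(M-1)$, and let $k\triangleq\lceil nR\rceil$. Define
\begin{align*}
\ell_0\triangleq\max\big(0,\lfloor nH(Y|X)-n^{2/3}\rfloor\big),\qquad\ell\triangleq\lceil nH(Y|X)+n^{2/3}\rceil.
\end{align*}
Let $z\in[M]$ be the client's selection.
\begin{enumerate}
\item For each $j\in[M]$, the server publishes independent uniformly random functions
\begin{align*}
g_j:\mathcal Y^n\to\{0,1\}^\ell,\quad f_j:\mathcal Y^n\to\{0,1\}^{\lceil n(R+\delta)\rceil},\quad\varphi_j:\{0,1\}^{\lceil n(R+\delta)\rceil}\to\{0,1\}^k.
\end{align*}
It sends an i.i.d.\ sequence $X^n\sim P_X^n$, and the client receives $Y^n$.
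\item The client starts to send strings $\sigma_1,\dots,\sigma_M\in\{0,1\}^\ell$, where $\sigma_z=g_z(Y^n)$. It sends the first $\ell_0$ bits of each string. For $j\ne z$, these bits are uniformly random.
\item The remaining bits are sent one at a time. Before the next bit of $\sigma_j$, the server computes the probability that the corresponding bit of $g_j(\tilde Y^n)$ equals $1$, given that the earlier bits agree with those of $\sigma_j$. Here $\tilde Y^n\sim W^n(\cdot|X^n)$, and the probability is set to $0$ if the condition is impossible. The server announces this probability rounded to a multiple of $1/n$. The client replies with the true bit if $j=z$, and otherwise with a random bit of the announced bias.
\item For each $j$, the server decodes $\hat Y_j^n$ from $(X^n,g_j,\sigma_j)$ and publishes $F_j\oplus\varphi_j(f_j(\hat Y_j^n))$. The client removes the pad $\varphi_z(f_z(Y^n))$ from the $z$-th string.
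\end{enumerate}

\subsection{Reliability and client privacy}
By Chebyshev's inequality, $-\log W^n(Y^n|X^n)$ is within $\frac12n^{2/3}$ of $nH(Y|X)$ with probability tending to one. By Lemma~\ref{lem:hash}, the first $\ell_0$ bits of $g_j(\tilde Y^n)$ are asymptotically uniform given $(X^n,g_j)$, and all $\ell$ bits allow $\tilde Y^n$ to be decoded with vanishing error probability.

Given $(X^n,Y^n)$ and the public functions, the strings $\sigma_j$, $j\ne z$, are generated independently. Rounding changes the law of each by at most $(\ell-\ell_0)/n=o(1)$. The protocol is therefore within $o(1)$ in total variation of the following \emph{ideal experiment}: $Y_1^n,\dots,Y_M^n$ are conditionally independent channel outputs given $X^n$, the client holds $Y^n=Y_z^n$, and $\sigma_j=g_j(Y_j^n)$ for every $j$.

In the ideal experiment, the law of the server's view does not depend on $z$. Also, $\hat Y_j^n=Y_j^n$ for all $j$ with probability tending to one. This proves client privacy and reliability.

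\subsection{Server privacy}
Given the discussion and $Y^n$, the client's random choices are independent of the files, as in the proof of Lemma~\ref{lem:basic}. We may thus omit them from its view and work in the ideal experiment with $\hat Y_j^n=Y_j^n$.

By exchangeability, $H(Y_2,\dots,Y_{i+1}|Y_1)$ is a concave function of $i$ that vanishes at $i=0$. Hence, for every nonempty $\mathcal T\subseteq[M]\setminus\{z\}$,
\begin{align*}
H(Y_{\mathcal T}|Y_z)&\ge\frac{|\mathcal T|}{M-1}H(Y_2,\dots,Y_M|Y_1)\\
&=|\mathcal T|\Big(H(Y|X)+\frac{I_M}{M-1}\Big)\\
&>|\mathcal T|\big(H(Y|X)+R+2\delta\big).
\end{align*}
For large $n$, the pair $(g_j,f_j)$ is a random binning of rate at most $H(Y|X)+R+2\delta$. By Lemma~\ref{lem:osrb}, the strings $\kappa_j\triangleq f_j(Y_j^n)$, $j\ne z$, are asymptotically jointly uniform and independent of
\begin{align*}
E\triangleq\big(Y_z^n,(g_j,f_j,\sigma_j)_{j\in[M]}\big).
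\end{align*}
Up to $o(1)$ in total variation, we may assume that this holds exactly.

The list $\Pi$ of announced probabilities takes at most $(n+1)^{M(\ell-\ell_0)}=2^{o(n)}$ values. Fix $j\ne z$ and let $E_j\triangleq(E,(\kappa_i)_{i\ne j,z})$. With probability tending to one, $P(\Pi|E_j)\ge2^{-n\delta/2}$, and then
\begin{align*}
P(\kappa_j|E_j,\Pi)\le\frac{P(\kappa_j|E_j)}{P(\Pi|E_j)}\le2^{-n(R+\delta/2)}.
\end{align*}
By Lemma~\ref{lem:hash}, $\varphi_j(\kappa_j)$ is asymptotically uniform and independent of $(E_j,\Pi,\varphi_1,\dots,\varphi_M)$. Applying this to each $j\ne z$ in turn shows that the pads of the unselected files are asymptotically jointly uniform and independent of $(E,\Pi,\varphi_1,\dots,\varphi_M)$. The files are used only in the last step, so server privacy follows. Since $R<I_M/(M-1)$ was arbitrary, Proposition~\ref{prop:decoy} is proved.

\subsection{Achievable rate and converse}
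By~\eqref{eq:scconv},
\begin{align*}
\frac NK\Cad\le\frac NKC^{\binom NK}\le\frac N{N-K}H^\star\longrightarrow H^\star.
\end{align*}
This proves the theorem if $H^\star=0$. Otherwise, let $P_X$ attain $H^\star$. Since the rows of $W$ are distinct, the empirical distribution of $Y_1,\dots,Y_M$ identifies $X$ with probability tending to one as $M\to\infty$. Hence
\begin{align*}
I_M=H^\star-H(X|Y_1,\dots,Y_M)\longrightarrow H^\star.
\end{align*}
For fixed large $M$, Theorem~\ref{th:red} with $J=1$ and Proposition~\ref{prop:decoy} give
\begin{align*}
\frac NK\Cad\ge\frac{(M-1)\,C^{\binom M1}}{1+(M-1)K/N}\ge\frac{I_M}{1+(M-1)K/N}.
\end{align*}
Letting $N\to\infty$ and then $M\to\infty$ completes the proof of Theorem~\ref{th:dmc}.

\end{document}
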